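# Releasing all individual infection risks with edge differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that an outbreak from given sources reaches a given person is a basic quantity in network epidemiology, and it depends on sensitive contact data. Known guarantees under edge differential privacy concern a single number, the expected outbreak size from random sources, and are accurate only with many sources or on expanders. We show that on every contact graph, one private release determines the risk of every individual from every set of at most $k$ sources. For transmission probability $p$ and inverse-polynomial $\delta$, the additive error is $O(pk\log n/\epsilon)$. The algorithm runs in polynomial time, and a matching lower bound shows that this error is optimal up to a constant factor. Standard mechanisms lose a factor polynomial in $n$, even for one source. The same method publishes an entire simulated outbreak under pure differential privacy, with no false negatives and false positive rate $p/\epsilon$. Finally, we show that the linear dependence on $p$ is special to the final state of the epidemic: with a time horizon, error $\Omega(\sqrt{p/\epsilon})$ is necessary.

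## 1 Introduction

Network models let public health analysts ask questions about particular people. Given a contact graph $G=(V,E)$ on $n$ vertices and a set $S$ of index cases, one wants to know how large the outbreak will be and who is likely to be reached. Both questions are answered by the *individual risks* $r_G(S,v)$, the probabilities that each person $v$ is eventually infected. Contact data are sensitive, and the index cases are usually unknown when the data are collected. Ideally, a curator would publish one private summary of the graph, from which anyone could later compute these risks.

Li, Nguyen and Vullikanti (2024) began the study of epidemic metrics under edge differential privacy, and their results make this goal look remote. For the expected outbreak size from $s$ random sources, they obtain additive error $O(n/(s\epsilon))$, with a better bound only on regular spectral expanders. For a fixed source, they prove that error $\Omega(n)$ is unavoidable.

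That lower bound takes the transmission probability to be $p=1$. A disease with reproduction number $R_0$, on a network with degrees around $d$, has $p\approx R_0/d$. When $p$ is small, any one risk has sensitivity at most $p$ and is easy to release. The difficulty is that a single edge can move a constant fraction of all the risks by $\Omega(p)$, so releasing them all appears to cost a factor polynomial in $n$. We show that the true cost is logarithmic.

### 1.1 Our Contributions

Our main result determines the optimal error for releasing all individual risks in the Independent Cascades model. It makes no assumption on the graph.

**Theorem 1.1.** *Let $\epsilon\in(0,1]$, and let $\delta=n^{-a}$ for a constant $a\ge1$. For every $p$ and every $1\le k\le n$, there is a polynomial-time $(\epsilon,\delta)$-edge differentially private algorithm with the following guarantee. On every graph $G$, with probability at least $1-1/n$, its output yields all risks $r_G(S,v)$ with $|S|\le k$ to additive error*
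$$O\left(\min\left\{1,\ \frac{pk\log n}{\epsilon}\right\}\right).$$
*For $p\ge n^{-0.99}$, no $(\epsilon,\delta)$-edge differentially private algorithm improves on this by more than a constant factor.*

For example, all $n^2$ person-to-person transmission probabilities can be published with only $O(\log n)$ times the error that the Laplace mechanism incurs for one of them. If $p=R_0/d$ with $R_0$ constant, the error vanishes once $d\gg k\log n/\epsilon$. Summing over $v$ gives the expected outbreak size from every such source set, and the lower bound already holds for these sums.

The algorithm adds noise neither to the edges nor to the answers. It simulates the transmissions, gives each resulting cluster a random label from a small alphabet, and publishes the label of every vertex. An extra edge can merge two clusters, but two separate clusters could have received the same label by chance (Section 3). A label collision between $v$ and $S$ can be debiased exactly to estimate $r_G(S,v)$ (Section 4).

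Letting the label distribution depend on the cluster gives further results on every graph.

- The full list of people infected in a simulated outbreak can be published with pure $\epsilon$-privacy, with false positive rate $p/\epsilon$ (Theorem 3.3). This rate is optimal up to a constant (Proposition 5.2).
- If the source distribution is known in advance, the dependence on $k$ disappears. The whole distribution of the outbreak size from every index case can also be released with error $\tilde O(p/\epsilon)$ (Theorem 4.2).
- With a small addition to the labels, one can evaluate the vaccination of a few people chosen after the release (Theorem 4.3).

These results do not follow merely from the fact that an epidemic subsamples the edges. The probability of infection within three steps is also an average over the subsampled graph. Releasing it for every individual requires error $\Omega(\sqrt{p/\epsilon})$, even for one known source (Theorem 5.3).

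### 1.2 Related Work

The closest work is that of Li et al. (2024), described above. Our bounds are trivial for constant $p$, as they must be, so they do not replace that paper's theorem for the single population-level estimate on constant-degree expanders. Private individual risk prediction was also the subject of a prize challenge (Harrison et al., 2023). Hod et al. (2026) simulate epidemics on privately fitted network models, Chen et al. (2023a) release reproduction numbers, and Liu et al. (2023) select seeds from private influence samples.

To our knowledge, the best previous bound for individual risks on general graphs comes from the Gaussian mechanism. It gives $\tilde O(p\sqrt n/\epsilon)$ for one source and $\tilde O(pn/\epsilon)$ for all single sources. Query release algorithms (Hardt and Rothblum, 2010; Fitzsimons, 2026) concern linear statistics, whereas a risk is a polynomial of high degree in the edges. Private synthetic graphs preserve cuts with nearly linear additive error (Eliáš et al., 2026), but $1/p$ edges across a cut can already change risks by a constant. For the superficially similar task of releasing all shortest-path distances with private weights, polynomial error is necessary (Chen et al., 2023b).

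Our method has three antecedents. Random labeling of percolation clusters is the divide-and-color model of Häggström (2001), and reading connection probabilities from label agreement goes back to the random-cluster coupling (Edwards and Sokal, 1988). For uniform labels, the privacy argument of Lemma 3.2 is that of the private parity learner of Kasiviswanathan et al. (2011), which subsamples linear equations and outputs a random solution. Blocki et al. (2012) publish random projections to answer cut queries. What is new here is the use of labelings for private epidemic analysis, the cluster-dependent rules, the estimator for source sets, and the matching bounds.

## 2 Preliminaries

### 2.1 Independent Cascades Model

The vertex set $V$, with $n=|V|\ge2$, and the probability $p$ are public. The graph $G=(V,E)$ is simple and undirected. The sources $S\subseteq V$ are infected at time $0$. A vertex infected at time $t$ infects each susceptible neighbor at time $t+1$ independently with probability $p$, and then recovers.

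Each edge is tried at most once, so its coin can be tossed in advance (see Kempe et al., 2003). Let $G(p)$ retain each edge independently with probability $p$. We call its edges *live* and its components *clusters*. The vertices infected by time $t$ are those within distance $t$ of $S$ in $G(p)$. The final infected set $C(S)$ is the union of the clusters that meet $S$. We write $C(v)$ for the cluster of $v$, and define
$$r_G(S,v)=\Pr[v\in C(S)],\qquad f_G(S)=\mathbb E|C(S)|=\sum_v r_G(S,v).$$

### 2.2 Differential Privacy Model

**Definition 2.1.** *An algorithm $M$ is $(\epsilon,\delta)$-edge differentially private if $\Pr[M(G)\in O]\le e^\epsilon\Pr[M(G')\in O]+\delta$ for every event $O$ and all graphs $G,G'$ that differ in one edge. When $\delta=0$, we call it $\epsilon$-edge differentially private.*

We use two standard facts (Dwork and Roth, 2014). The first is *group privacy*: if $G$ and $G'$ differ in $g$ edges, then
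$$\Pr[M(G)\in O]\le e^{g\epsilon}\big(\Pr[M(G')\in O]+g\delta\big).$$
The second is that $(\epsilon,\delta)$-privacy holds if $\Pr_{y\sim P}[P(y)>e^\epsilon P'(y)]\le\delta$ for every ordered pair $P,P'$ of output laws on neighboring graphs.

Throughout, $\epsilon\in(0,1]$. In upper bounds involving $\delta$, we assume $0<\delta\le1/2$ and write $\ell=\ln(1/\delta)$. Running times count each random draw as one step.

### 2.3 Problem Definition

**Definition 2.2.** *A $k$-source risk oracle is a published object from which an estimate $\hat r(S,v)$ can be computed, without access to $G$, for every $v\in V$ and every $S$ with $1\le|S|\le k$. Its error is the maximum of $|\hat r(S,v)-r_G(S,v)|$ over these queries.*

Structural assumptions such as expansion do not make a risk insensitive. If $v\notin S$, then adding an edge from $S$ to $v$ raises $r_G(S,v)$ by exactly $p(1-r_G(S,v))$, in any graph.

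## 3 Analysis of Cluster Labelings

A first attempt is to simulate an outbreak and apply randomized response to each vertex separately. This is not private. If one edge is the only route into a large clique, the simulation infects the clique with probability about $p$, and independent noise cannot hide this event. We therefore randomize whole clusters.

**Definition 3.1.** *A labeling rule assigns to every nonempty $C\subseteq V$ a distribution $\pi_C$ on a finite alphabet $\Sigma$, without reference to $G$. The rule is $\kappa$-mergeable if*
$$\pi_{A\cup B}(c)\le\kappa\,\pi_A(c)\,\pi_B(c)$$
*for all disjoint nonempty $A,B$ and all $c\in\Sigma$.*

To draw a *labeling* of $G$, sample $G(p)$, draw an independent label from $\pi_C$ for each cluster $C$, and give that label to every vertex of $C$. Only the resulting vector $\sigma\in\Sigma^V$ is published. We denote its law by $\mu_G$.

**Lemma 3.2.** *Fix a $\kappa$-mergeable rule and an edge $e\notin E(G)$. There is a probability distribution $\nu$ such that*
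$$\mu_{G+e}=(1-p)\mu_G+p\nu\qquad\text{and}\qquad\nu\le\kappa\mu_G\ \text{ pointwise}.$$
*In particular, if $\kappa\ge2$ and $p\le1/2$, then one labeling is $p\kappa$-edge differentially private.*

*Proof.* Let $w_H(\sigma)$ be the probability of $\sigma$ when the live graph is $H$. It is zero unless $\sigma$ is constant on each component of $H$. In that case it equals the product of $\pi_C(\sigma_C)$ over the components $C$, where $\sigma_C$ is the common label.

We claim that $w_{H+e}\le\kappa w_H$. If the endpoints of $e$ lie in one component of $H$, then $w_{H+e}=w_H$, and necessarily $\kappa\ge1$. Otherwise $e$ merges two components $A$ and $B$. If $w_{H+e}(\sigma)>0$, then $\sigma$ takes a single value $c$ on $A\cup B$ and is constant on every other component. The two products then differ only in that $\pi_{A\cup B}(c)$ replaces $\pi_A(c)\pi_B(c)$. This proves the claim.

Let $\nu=\mathbb E_{H\sim G(p)}w_{H+e}$. Averaging the claim over $H$ gives $\nu\le\kappa\mu_G$, and conditioning on whether $e$ is live gives the identity. Finally, $(1-p)\mu_G\le\mu_{G+e}\le(1+p\kappa)\mu_G$, and $1-p\ge e^{-2p}$ for $p\le1/2$. □

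The proof uses only that $e$ is live independently of all other edges. Our upper bounds therefore also hold when each pair has its own public transmission probability $p_e\le p$. Public edges, such as household contacts, may have arbitrarily large probabilities.

The lemma already allows us to publish a complete outbreak.

**Theorem 3.3.** *Let $p\le\epsilon/2$, and fix a source set $S$ of any size. There is a linear-time $\epsilon$-edge differentially private algorithm that simulates an outbreak $C(S)$ and outputs a set $\tilde I\supseteq C(S)$. Conditionally on $C(S)$, each other vertex lies in $\tilde I$ with probability exactly $p/\epsilon$.*

*Proof.* Let $\alpha=p/\epsilon\le1/2$ and $\Sigma=\{0,1\}$. Set $\pi_C(1)=1$ if $C$ meets $S$, and $\pi_C(1)=\alpha$ otherwise. Output the vertices with label $1$.

For $c=1$, the ratio $\pi_{A\cup B}(c)/(\pi_A(c)\pi_B(c))$ is $1$ if both sets meet $S$, and $1/\alpha$ otherwise. For $c=0$, we have $\pi_{A\cup B}(c)=0$ unless neither set meets $S$, and then the ratio is $1/(1-\alpha)\le1/\alpha$. So the rule is $(1/\alpha)$-mergeable, and Lemma 3.2 applies. □

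Estimating probabilities requires many labelings. Advanced composition would bound the privacy loss of $L$ labelings by about $p\kappa\sqrt{L\ell}$, which is too weak for Theorem 1.1. However, the likelihood ratio in Lemma 3.2 has variance only $p^2\kappa$. The moment method of Abadi et al. (2016) turns this into a loss of about $p\sqrt{\kappa L\ell}$.

**Lemma 3.4.** *Suppose that $\kappa\ge2$ and $12p\kappa\ell\le\epsilon$, and let*
$$L=\left\lfloor\frac{\epsilon^2}{8p^2\kappa\ell}\right\rfloor\ \ge\ \frac{\epsilon^2}{16p^2\kappa\ell}.$$
*Publishing $L$ independent labelings, each drawn with some $\kappa$-mergeable rule, is $(\epsilon,\delta)$-edge differentially private.*

*Proof.* The quantity inside the floor is at least $18\kappa\ell\ge1$, which gives the lower bound on $L$.

Fix $G$ and $e\notin E(G)$, and consider one labeling. By Lemma 3.2, the laws $\mu_G$ and $\mu_{G+e}$ have the same support. On it, $\mu_{G+e}/\mu_G=1+X$, where $X=p(\nu/\mu_G-1)$. Under $\mu_G$, the variable $\nu/\mu_G$ lies in $[0,\kappa]$ and has mean $1$. Hence
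$$|X|\le p\kappa,\qquad\mathbb EX=0,\qquad\mathbb EX^2\le p^2\kappa .$$

Put $\lambda=2\ell/\epsilon$, so that $\lambda\ge1$ and $\lambda p\kappa\le1/6$. Let $t\in\{\lambda+1,-\lambda\}$. Then $0\le t(t-1)\le2\lambda^2$ and $|t-2|\le3\lambda$. For $|x|\le p\kappa$, Bernoulli's inequality gives
$$(1+x)^{t-2}\le(1-p\kappa)^{-3\lambda}\le2.$$
By Taylor's theorem, $(1+X)^t\le1+tX+2\lambda^2X^2$. Therefore $\mathbb E(1+X)^t\le\exp(2\lambda^2p^2\kappa)$.

Let $P$ and $P'$ be the laws of all $L$ labelings on $G$ and $G+e$, and let $R=P'/P$. By independence,
$$\mathbb E_PR^t\le\exp(2L\lambda^2p^2\kappa)\le e^{\ell}.$$
Since $\lambda\epsilon=2\ell$, Markov's inequality gives
$$P'[R>e^\epsilon]\le e^{-2\ell}\,\mathbb E_PR^{\lambda+1}\le\delta,\qquad P[R^{-1}>e^\epsilon]\le e^{-2\ell}\,\mathbb E_PR^{-\lambda}\le\delta.\qquad\square$$

The rules may also be chosen at random, independently of $G$, and published, since the lemma holds for each choice.

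## 4 Polynomial-time Algorithm

### 4.1 Sources Chosen After the Release

We use uniform labels from an alphabet of size $2k$. This rule does not refer to any source set, so one release serves all of them.

1. Let $L=\lfloor\epsilon^2/(16p^2k\ell)\rfloor$.
2. For $i=1,\dots,L$, sample a fresh copy of $G(p)$ and give each cluster an independent uniform label from $\{1,\dots,2k\}$. Let $\sigma^i$ be the vector of vertex labels.
3. Publish $\sigma^1,\dots,\sigma^L$.

Write $\sigma(S)$ for the set of labels that appear on $S$. A query $(S,v)$ is answered by
$$\hat r(S,v)=1-\frac1L\sum_{i=1}^LY(\sigma^i),\qquad\text{where}\quad Y(\sigma)=\frac{\mathbf 1[\sigma_v\notin\sigma(S)]}{1-|\sigma(S)|/(2k)}.$$

**Theorem 4.1.** *Suppose that $24pk\ell\le\epsilon$. The algorithm is $(\epsilon,\delta)$-edge differentially private. It runs in time $O(L(n+|E|))$ and answers a query in time $O(Lk)$. For every graph, every $\beta\in(0,1)$ and every query with $|S|\le k$, the estimate is unbiased, and with probability at least $1-\beta$,*
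$$|\hat r(S,v)-r_G(S,v)|\le\frac{8p}{\epsilon}\sqrt{k\ell\ln(2/\beta)}.$$
*With probability at least $1-\beta$, the error of the whole oracle is at most $\frac{8p}{\epsilon}\sqrt{k\ell\ln(2n^{k+1}/\beta)}$.*

*Proof.* The uniform rule is $2k$-mergeable, so privacy follows from Lemma 3.4. Each labeling takes one connected components computation.

Since $|\sigma(S)|\le k$, we have $0\le Y\le2$. Condition on the live graph. If $v\in C(S)$, then $v$ shares its label with a source, and $Y=0$. If $v\notin C(S)$, then $\sigma_v$ is uniform and independent of the labels on $S$. Given those labels, it avoids $\sigma(S)$ with probability $1-|\sigma(S)|/(2k)$, so $Y$ has conditional mean $1$. Hence $\mathbb EY=1-r_G(S,v)$.

By Hoeffding's inequality, the error exceeds $\sqrt{2\ln(2/\beta)/L}$ with probability at most $\beta$. Substituting $L\ge\epsilon^2/(32p^2k\ell)$ gives the first bound. The second follows from a union bound over at most $n^{k+1}$ queries. □

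*Proof of the upper bound in Theorem 1.1.* If $24pk\ell>\epsilon$, the claimed error is $\Omega(1)$ and a constant answer suffices. If $p\le1/(2n)$, answer $\mathbf 1[v\in S]$. A union bound over paths from $S$ to $v$ shows that this has error at most $\sum_{j\ge1}kn^{j-1}p^j\le2pk$. In the remaining case $L=O(n^2)$, and we apply Theorem 4.1 with $\ell=a\ln n$ and $\beta=1/n$. □

For pure privacy, Lemma 3.2 and basic composition allow $L=\lfloor\epsilon/(2pk)\rfloor$. With $k=1$, this releases all pairwise risks with error $O(\sqrt{p\log n/\epsilon})$.

### 4.2 Known Sources and Outbreak Size Distributions

Suppose that the sources are drawn from a public distribution $\mathcal D$ that can be sampled efficiently. This includes a fixed set of any size, as well as the $s$ uniformly random sources of Li et al. (2024).

**Theorem 4.2.** *Suppose that $72p\ell\le\epsilon$. Each of the following can be released with $(\epsilon,\delta)$-edge differential privacy, in time polynomial in $n$ and $1/p$. On every graph, the stated error holds for all entries at once with probability at least $1-\beta$.*

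1. *The risks $\mathbb E_{S\sim\mathcal D}\,r_G(S,v)$ for all $v$, with error $O\big(\frac p\epsilon\sqrt{\ell\log(n/\beta)}\big)$.*
2. *The probabilities $\Pr[|C(v)|<m]$ for all $v$ and all $m\le n$, with error $O\big(\frac{p\log n}\epsilon\sqrt{\ell\log(n/\beta)}\big)$.*

*Proof.* Given a function $\phi$ from vertex sets to $[-1,1]$, use labels $\pm1$ with $\pi_C(\pm1)=\frac12(1\pm\phi(C)/3)$. These probabilities lie in $[1/3,2/3]$, so the rule is $6$-mergeable. Given $\phi$ and the live graph, $3\sigma_v$ has mean $\phi(C(v))$. Lemma 3.4 permits $L\ge\epsilon^2/(96p^2\ell)$ labelings, each with its own published random $\phi$.

For the first claim, draw $S\sim\mathcal D$ and let $\phi(C)=\mathbf 1[C\cap S\ne\emptyset]$. Then $3\sigma_v$ is an unbiased estimate of the risk of $v$.

For the second, we use the dyadic decomposition familiar from private range queries (see Cormode et al., 2019). Let $h=\lceil\log_2(n+1)\rceil$. Draw $j$ uniformly from $\{0,\dots,h-1\}$, and draw an independent uniform sign $\xi_I$ for each dyadic interval $I\subseteq[0,2^h)$ of length $2^j$. Let $\phi(C)=\xi_I$ for the interval $I$ containing $|C|$.

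The range $[0,m)$ is a disjoint union of dyadic intervals, with at most one interval $I_j$ of each length $2^j$. Use the estimate $3h\sigma_v\xi_{I_j}$, or $0$ if there is no $I_j$. Distinct signs are uncorrelated, so its mean is
$$\sum_j\Pr[|C(v)|\in I_j]=\Pr[|C(v)|<m].$$

The two estimates are bounded in absolute value by $3$ and $3h$. Averaging over the labelings, Hoeffding's inequality and a union bound give both claims. □

### 4.3 Vaccination Chosen After the Release

Let $G-U$ be the graph obtained by deleting all edges incident to a vaccinated set $U$, and let $e(U)$ be the number of such edges. Vaccinating $U$ has the same effect as conditioning on none of these edges being live. We can estimate conditional probabilities of this kind from a slightly richer release.

**Theorem 4.3.** *Suppose that $60pk\ell\le\epsilon$. There is an $(\epsilon,\delta)$-edge differentially private release, computable in time polynomial in $n$ and $1/p$, with the following property. For any $U$, $v$ and $|S|\le k$, it yields $r_{G-U}(S,v)$ with probability at least $1-\beta$ to error*
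$$O\left(3^{|U|}(1-p)^{-e(U)}\cdot\frac p\epsilon\sqrt{k\ell\log(2/\beta)}\right).$$

The extra factor is a constant when $U$ consists of $O(1)$ people of degree $O(1/p)$.

*Proof.* To each labeling of Section 4.1, attach a sign $\tau_x$ for every vertex $x$. Given the live graph, the signs are independent of each other and of the labels. The sign $\tau_x$ has mean $1/3$ if $x$ has no live edge, and mean $0$ otherwise.

Making one edge live changes the laws of at most two signs. This multiplies the probability of any sign vector by at most $(3/2)^2$. The proof of Lemma 3.2 therefore applies with $\kappa=5k\ge2k(3/2)^2$. So does Lemma 3.4, which used only the conclusion of Lemma 3.2, and we take $L$ as given there.

Let $T=\prod_{x\in U}3\tau_x$ and $\theta=(1-p)^{e(U)}$. Given the live graph, $T$ is independent of $Y$, and its mean is the indicator that no edge at $U$ is live. Thus
$$\mathbb ET=\theta,\qquad\mathbb E[TY]=\theta\,(1-r_{G-U}(S,v)).$$
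With probability at least $1-\beta$, both sample means have error at most $\eta=O(3^{|U|}\sqrt{\log(2/\beta)/L})$. Output one minus the ratio of the second to the first, clipped to $[0,1]$. If $\eta\le\theta/2$, the error is at most $4\eta/\theta$. Otherwise this bound holds for any answer in $[0,1]$. □

## 5 Lower Bounds

We first show that Theorems 1.1 and 3.3 are tight. We then show that the linear rate fails when there is a time horizon.

### 5.1 Lower Bounds for the Final State

A risk oracle with error $\alpha$ gives every $f_G(S)$ with $|S|\le k$ to within $\alpha n$. The next theorem therefore completes the proof of Theorem 1.1.

**Theorem 5.1.** *Fix $\gamma\in(0,1)$, and let $n$ be sufficiently large. Let $p\ge n^{\gamma-1}$ and $\delta\le1/n$. No $(\epsilon,\delta)$-edge differentially private algorithm can, on every graph and with probability at least $1/2$, estimate all $f_G(S)$ with $|S|\le k$ to within*
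$$\frac{\gamma n}{256}\min\left\{1,\frac{pk\ln n}\epsilon\right\}.$$

*Proof.* Define
$$g=\left\lfloor\min\left\{\frac{\gamma\ln n}{2\epsilon},\frac1p\right\}\right\rfloor,\qquad j=\left\lfloor\min\left\{k,\frac1{pg}\right\}\right\rfloor,\qquad\theta=pgj.$$
Then $g,j\ge1$ and $gj\le1/p\le n^{1-\gamma}$. Each floor loses at most a factor of two, so
$$\frac\gamma8\min\{1,pk\ln n/\epsilon\}\le\theta\le1.$$
It suffices to rule out error $n\theta/32$.

Let $K$ be a clique on $\lceil n/2\rceil$ vertices. Among the other vertices, form $j$ disjoint groups of equal size $m\ge n^\gamma/3$. A *transversal* is a set with one vertex from each group. For a transversal $Z=\{z_1,\dots,z_j\}$, let $G_Z$ consist of $K$ together with edges from each $z_i$ to the first $g$ vertices of $K$.

An outbreak from a transversal $S$ leaves $S$ only if one of $g|S\cap Z|$ edges is live. Therefore
$$f_{G_Z}(S)\le j+npg\,|S\cap Z|.$$
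Since $p\ge n^{\gamma-1}$, the random graph $K(p)$ is connected with probability at least $1/2$ for large $n$. Independently, some edge from $Z$ to $K$ is live with probability at least $1-e^{-\theta}\ge\theta/2$. Hence
$$f_{G_Z}(Z)\ge j+n\theta/8.$$

Suppose that an algorithm achieves error $n\theta/32$, and let $\hat Z$ be a transversal with the largest estimate. Whenever the algorithm succeeds, $f_{G_Z}(\hat Z)\ge j+n\theta/16$, and so $|\hat Z\cap Z|\ge j/16$. For a uniformly random $Z$, it follows that $\mathbb E|\hat Z\cap Z|\ge j/32$.

On the other hand, deleting the $g$ edges at $z_i$ leaves a graph that does not depend on $z_i$. On that graph, $z_i\in\hat Z$ with probability $1/m$. By group privacy,
$$\Pr[z_i\in\hat Z]\le e^{g\epsilon}\left(\frac1m+g\delta\right)\le n^{\gamma/2}\cdot4n^{-\gamma}<\frac1{32}.$$
Summing over $i$ gives a contradiction. □

**Proposition 5.2.** *Let $p\le\epsilon/2$, and let $S$ be a set of $\lfloor1/\epsilon\rfloor<n$ sources. Suppose that on every graph, the output of an $\epsilon$-edge differentially private algorithm can be coupled with $C(S)$ so that each vertex is misreported with probability at most $\alpha$. Then $\alpha\ge p/(15\epsilon)$.*

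*Proof.* Fix $v\notin S$. On the empty graph, $v$ is reported with probability at most $\alpha$. Now join $v$ to all of $S$. By group privacy, $v$ is reported with probability at most $e\alpha$. Its risk is at least $p|S|/2\ge p/(4\epsilon)$. Hence $(1+e)\alpha\ge p/(4\epsilon)$. □

### 5.2 Lower Bound with a Time Horizon

A time horizon prevents the infection from flowing back through the graph. This lets us encode arbitrary linear queries and apply the Hadamard reconstruction attack of Dwork and Yekhanin (2008).

**Theorem 5.3.** *There is a constant $c>0$ such that the following holds for $p\le c\epsilon$, $\delta\le\epsilon/100$ and $n\ge5p^{-4}$. Fix a public source $u$. No $(\epsilon,\delta)$-edge differentially private algorithm can, on every graph and with probability at least $0.9$, estimate every vertex's probability of infection by time $3$ to within $c\sqrt{p/\epsilon}$.*

*Proof.* Let $g=\lfloor1/\epsilon\rfloor$ and $b=\lceil p^{-3}\rceil$. Let $m$ be the power of two with $1/4<mgp\le1/2$. Let $W$ be an $m\times m$ Hadamard matrix whose first row is all ones.

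For $j\le m$, create a set $A_j$ of $g$ vertices and a set $B_j$ of $b$ vertices, and join them completely. For $i\le m$, create a vertex $v_i$, joined to all of $B_j$ whenever $W_{ij}=1$. Given a secret $z\in\{0,1\}^m$, join $u$ to all of $A_j$ whenever $z_j=1$. This uses at most $5p^{-4}$ vertices, and we leave the rest isolated.

Put $y_i=\sum_{j:W_{ij}=1}z_j$ and $\psi(y)=1-(1-p)^{gy}$. Every path of length at most three from $u$ to $v_i$ starts with one of $gy_i$ edges. If one of these edges is live, there are $b$ edge-disjoint ways to continue to $v_i$ in two steps. They all fail with probability $(1-p^2)^b\le e^{-1/p}\le p$. So $v_i$ is infected by time $3$ with probability in $[\psi(y_i)-p,\psi(y_i)]$.

On $[0,m]$ we have $\psi'\ge gp(1-p)^{gm}\ge gp/2$. Estimates with error $\alpha=c\sqrt{p/\epsilon}$ therefore determine each $y_i$ to within $\eta=2(\alpha+p)/(gp)$. Since $(Wz)_i=2y_i-y_1$ and $W/\sqrt m$ is orthogonal, they determine $z$ to Euclidean error $3\eta$. After rounding, at most $36\eta^2$ bits are wrong.

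Now $(\alpha+p)^2\le4cp/\epsilon\le8cgp$. Hence $36\eta^2\le1152c/(gp)\le4608cm$, which is at most $m/10$ for small $c$. In expectation, we thus recover at least a $0.81$ fraction of the bits.

Finally, let $z$ be uniform, and let $\rho$ be the probability that a given bit is recovered. Flipping that bit changes $g$ edges, so group privacy gives $\rho\le e(1-\rho+0.01)$. This forces $\rho<0.74$, a contradiction. □

## 6 Conclusion

We determined the optimal error for privately releasing all individual infection risks in the Independent Cascades model. It is $\Theta(\min\{1,pk\log n/\epsilon\})$, and it is attained in polynomial time on every graph, with the sources chosen after the release.

Three questions remain open. Under pure privacy, our risk oracle has error proportional to $\sqrt p$, while the lower bound is linear in $p$. With a time horizon, we do not know a polynomial-time algorithm that approaches the bound of Theorem 5.3. Our proofs also rely on the symmetry of transmission, so they do not cover directed contacts or random infectious periods.
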